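# Exact Buckets Are Not Enough: Worst-Case Error Amplification in Online DPRM

Claude

*Autonomous unpublished manuscript*

## Abstract

DPRM orders the tokens of a diffusion language model using a table of process rewards, and fills that table from the trajectories it guides. Its tracking guarantee contains a bias term that has not been evaluated. We determine how large this bias can be for a fixed host with deterministic updates, rewards in $[0,1]$, and a separate set of table cells for each of its $T$ steps.

Under Gibbs selection with small tilt $\beta$, feedback multiplies the coarsening error of the table by $\exp\big((1+o(1))\beta^2T/2\pi^2\big)$ in the worst case, up to constant factors and saturation. We prove matching upper and lower bounds on this exponent. Even if the table can represent the Doob process reward *exactly*, worst-case tracking breaks down at the sharp horizon $T\sim2\pi^2\beta^{-2}\log(1/\beta)$ as $\beta\to0$.

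At a constant multiple of this horizon, the failure can be total. For every $\beta\le1$ and $\delta>0$, we construct a token-ordering host with exact cells and $T=O_\delta(\beta^{-2}\log(e/\beta))$. Its unguided order earns mean reward at least $1-\delta$. Online DPRM with Gibbs or Soft-BoN selection almost surely earns at most $\delta$ in the long run.

## 1. Introduction

A masked diffusion model must decide which position to reveal next. DPRM (Bu et al., 2026) makes this decision depend on a terminal reward. Its ideal policy is a Doob $h$-transform of the host's ordering rule. Its practical controller replaces the Doob process reward by a table indexed by phase and confidence, where each cell averages the exponentiated rewards of earlier trajectories that used it.

Theorem 3.2 of that paper bounds the error of the table by an empirical-Bernstein term plus a bias. The bias includes the distance from the exact process reward to the population mean of its cell. One would expect this distance to be small whenever the process reward varies little within cells. That is true if the table is filled by the base policy. In online DPRM, however, errors in late cells change the continuations that earlier cells observe, and those earlier cells then steer further trajectories.

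This leads to the question studied here: *if the buckets are fine enough to represent the process reward, does the online controller learn it?* It does up to a horizon that we identify sharply. Beyond that horizon it can fail, however much data it receives.

We prove three results for fixed hosts with deterministic updates, bounded rewards and one phase per step.

1. Under Gibbs selection and for small $\beta$, the worst-case error grows at exponential rate $(1+o(1))\beta^2/2\pi^2$ per step (Theorem 3.1).
2. With zero coarsening error, the critical horizon for Gibbs selection is therefore $2\pi^2\beta^{-2}\log(1/\beta)$ as $\beta\to0$. Below it, the controller approaches the exact DPRM law with no assumption on drift (Corollary 3.2).
3. At a constant multiple of that horizon, Gibbs and Soft-BoN selection can turn a nearly perfect host into a nearly worthless one, for every $\beta\le1$. The hard selection rule of DPRM's Algorithm 1 does the same at a longer polynomial horizon (Theorem 3.3).

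On-policy learning is known to fail when a cell merges decisions of different value (Young & Sutton, 2020; Jehiel & Satpathy, 2026). The failures in the second and third results need no such merging of the target values. Appendix A discusses related work, and Appendix B contains the proofs.

## 2. Online DPRM as a Feedback System

### 2.1. Hosts and cells

A *host* has finite state sets $\mathcal S_0,\dots,\mathcal S_T$, a prompt distribution on $\mathcal S_0$, and a reward $R:\mathcal S_T\to[0,1]$. At a state $s\in\mathcal S_t$ with $t<T$, each of finitely many actions $a$ has base probability $q_0(a\mid s)>0$ and leads to a state $s^a\in\mathcal S_{t+1}$. Unreachable states are discarded.

Each *decision* $(s,a)$ belongs to a *cell* $c(s,a)$. We assume one phase per step, meaning that all decisions in a cell belong to the same stage.

In a *token-ordering host*, the actions are the masked positions, $q_0$ is proportional to the confidence $\psi$, and a cell is a pair (phase, confidence bin). Lemma B.2 realizes every host in this form, so all our examples are token-ordering examples.

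The exact process reward of $(s,a)$ is $R^\star(s^a)$, where

$$R^\star(s):=\frac1\beta\log\mathbb E_{q_0}\big[e^{\beta R(S_T)}\mid S_t=s\big].$$

Exact DPRM uses $\pi^\star(a\mid s)\propto q_0(a\mid s)e^{\beta R^\star(s^a)}$. For each prompt, this tilts the base trajectory law by $e^{\beta R}$, so it never lowers the mean reward.

### 2.2. The online controller

Episodes $n=1,2,\dots$ start from independent prompts. Let $\widehat R_n(c)$ be $\beta^{-1}$ times the logarithm of the average of $e^{\beta R}$ over the earlier episodes that used cell $c$. An empty cell has estimate zero. Episode $n$ follows a policy $\pi_n$ given by one of three rules.

- **Gibbs:** $\pi_n(a\mid s)\propto q_0(a\mid s)\exp\big(\beta\widehat R_n(c(s,a))\big)$.
- **Soft-BoN:** draw $N\ge2$ candidates independently from $q_0$, and select one with weight $\exp(\beta\widehat R_n)$ (Verdun et al., 2025).
- **Hard:** draw the same shortlist, and select a candidate maximizing $\log\psi+\beta\widehat R_n$.

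Gibbs selection is the large-$N$ limit of Soft-BoN. DPRM's warmup and readiness gate may be included in any of these rules. It equals one after finitely many episodes and does not affect our results.

**Two targets.** Suppose every decision has its own cell. By Lemma B.1 and backward induction, the Gibbs controller's table then converges to $R^\circ(s^a)$, where $R^\circ=R$ on $\mathcal S_T$ and

$$e^{\beta R^\circ(s)}=\frac{\sum_aq_0(a\mid s)\,e^{2\beta R^\circ(s^a)}}{\sum_aq_0(a\mid s)\,e^{\beta R^\circ(s^a)}}.\tag{1}$$

Comparison with $R^\circ$ isolates the effect of sharing cells. Comparison with $R^\star$ gives the error that DPRM aims to control.

For either target $\bullet\in\{\circ,\star\}$, the *coarsening error* is the largest difference in $R^\bullet(s^a)$ between two decisions in the same cell. The *tracking error* is

$$\limsup_{n\to\infty}\ \max_{(s,a)}\big|\widehat R_n(c(s,a))-R^\bullet(s^a)\big|.$$

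Let $\mathcal E^\bullet(\beta,T,\varepsilon)$ be the least number that almost surely bounds the Gibbs controller's tracking error on every host with horizon $T$ and coarsening error at most $\varepsilon$. We call the cells *exact* if their coarsening error for $R^\star$ is zero.

## 3. Theoretical Guarantees and Their Limits

**The amplification exponent.** If the table were filled by episodes drawn from $q_0$, its tracking error for $R^\star$ would be at most $\varepsilon$ at every horizon. The first theorem gives the cost of filling it online.

**Theorem 3.1 (Sharp amplification).** *For every $\rho\in(0,1)$ there are constants $\beta_0,c,C>0$ such that the following holds. Let $0<\beta\le\beta_0$, $T\ge3$ and $\varepsilon\in[0,1]$, and put $\kappa=\beta^2T/(2\pi^2)$. Then, under Gibbs selection,*

$$c\min\{1,\ \varepsilon e^{(1-\rho)\kappa}\}\ \le\ \mathcal E^\circ(\beta,T,\varepsilon)\ \le\ C\varepsilon e^{(1+\rho)\kappa},\tag{2}$$

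$$c\min\{1,\ (\varepsilon+\beta)e^{(1-\rho)\kappa}\}\ \le\ \mathcal E^\star(\beta,T,\varepsilon)\ \le\ C(\varepsilon+\beta)e^{(1+\rho)\kappa}.\tag{3}$$

*The hosts giving the lower bounds incur these errors almost surely.*

The upper bounds do not depend on the number of states or cells, and do not require the table to converge. The extra $\beta$ in (3) arises because two decisions with the same Doob process reward can benefit differently from later guidance.

The constant has a simple interpretation. Suppose that a state of value $u$ offers moves to $u\pm h$, and that cells near value $u$ are wrong by $\alpha f(u)$. Opposite errors in the two cells bias the choice and add about $\beta h\alpha f(u)$ to the value error. Averaging over the two moves adds $h^2\alpha f''(u)/2$. For $f(u)=\sin\pi u$, the net relative growth is $\beta h-\pi^2h^2/2$, whose maximum is $\beta^2/2\pi^2$. Appendix B.2 proves that no host amplifies error faster, and Appendix B.3 builds a host with this rate.

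**The critical horizon for exact cells.** Setting $\varepsilon=0$ in (3) gives a phase transition.

**Corollary 3.2.** *Fix $b>0$, put $T=\lceil b\beta^{-2}\log(1/\beta)\rceil$, and let $\beta\to0$. Under Gibbs selection:*

1. *If $b<2\pi^2$, then $\mathcal E^\star(\beta,T,0)=\beta^{1-b/2\pi^2+o(1)}$. On every host with exact cells, the total variation distance between the trajectory laws of $\pi_n$ and $\pi^\star$ is almost surely at most $\beta^{1-b/2\pi^2+o(1)}$ for all large $n$.*
2. *If $b>2\pi^2$, then $\mathcal E^\star(\beta,T,0)$ stays bounded away from zero.*

**Collapse of the mean reward.** The lower bounds in Theorem 3.1 use some very rare prompts, so they leave open whether feedback can harm average performance. The next construction shows that it can. It covers $\beta=1$, the value used in six of the seven experiments in the workshop version of DPRM.

**Theorem 3.3 (Reward collapse with exact cells).** *For every $\delta\in(0,1)$ there is $C_\delta$ with the following property. For every $\beta\in(0,1]$ there is a token-ordering host with exact cells, at most $C_\delta/\beta$ occupied cells per phase, and horizon*

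$$T\le C_\delta\,\beta^{-2}\log(e/\beta),$$

*such that:*

1. *the base policy and exact DPRM both have mean reward at least $1-\delta$;*
2. *under Gibbs selection, and under Soft-BoN with any fixed $N\ge2$, almost surely $\limsup_n\mathbb E_{\pi_n}[R]\le\delta$.*

*For hard selection with any fixed $N\ge2$, the same conclusions hold for a host with $T\le C_\delta\beta^{-4}\log(e/\beta)$.*

For Gibbs selection and $\delta<1/2$, Corollary 3.2 shows that the horizon is optimal up to a constant factor as $\beta\to0$. The proof is in Appendix B.4.

## 4. Conclusion, Limitation and Future Work

The bias in DPRM's tracking theorem cannot be replaced by a horizon-independent multiple of the variation of the process reward within cells. For small $\beta$ and Gibbs selection, (3) gives the correct replacement, with an optimal exponent. This does not contradict that theorem, which defines its bias through the population cell means.

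Our statements are worst-case and concern the limit of many episodes. They do not imply that the reported DPRM experiments suffer a collapse. The constructed denoisers are decoded greedily and need not be the conditionals of one joint law. The sharp constant is proved only for Gibbs selection as $\beta\to0$. We leave open the exact exponent for fixed $\beta$ or finite shortlists, upper bounds for phases containing several steps, and the effect of fixing the number of confidence bins.

## A. Additional Related Work

**Token ordering.** The controller studied here is due to Bu et al. (2026). Their extended version also collects coarsening and drift in a bias term, and notes that the discrepancy can reflect the continuation policy. We quantify that effect. Sampling one token at a time from an exact denoiser, after choosing its position, gives an order-independent output law (Hayakawa et al., 2026). Any example in which order affects reward must therefore leave that setting, as ours do.

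**On-policy learning with shared values.** Young & Sutton (2020) show that approximate evaluation followed by greedy improvement can converge to the worst policy. Jehiel & Satpathy (2026) analyze logit choice with pooled sample averages in one-step problems, and find multiple equilibria, cycles and welfare losses. In both works, the examples pool alternatives with different true values. In the one-step model, the feedback vanishes when each class is homogeneous. Theorem 3.3 shows that homogeneous Doob values give no such protection over a long horizon. Our use of forced moves to influence a cell's estimate parallels the singleton menus of Jehiel & Satpathy.

Perkins & Precup (2002) and Melo et al. (2008) prove convergence for sufficiently insensitive policies. We study accuracy relative to a representable target, whether or not the table converges.

**Error amplification.** When optimal values vary little within cells, methods based on Bellman backups have error polynomial in the horizon (Tsitsiklis & Van Roy, 1996; Dong et al., 2019). Russo (2020) shows that approximate policy iteration can lose a horizon factor relative to policy gradient. Krishnamurthy et al. (2025) establish error-amplification failures of policy-search algorithms under realizability alone. That representability can be insufficient is thus known in other settings. To our knowledge, the sharp exponent, the critical horizon, and the collapse with exact Doob cells are new.

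**Techniques.** The upper bound uses a concave test function, in the tradition of Burkholder's (1984) method for sharp martingale inequalities. The scale $\beta\sqrt T$ reflects the maximal variation of a bounded martingale (Mertens & Zamir, 1977). Lemma B.8 uses the classical gambler's-ruin supermartingale and the duality of coalescing walks.

## B. Formal Statements and Proofs

### B.1. Normalization, averaging and realization

Throughout, $\beta\le1$ and $\lambda:=e^\beta-1$, so $\lambda\le2\beta$ and $\lambda/(1+\lambda)\ge\beta/2$. The map

$$r\mapsto(e^{\beta r}-1)/\lambda$$

is a convex increasing bijection of $[0,1]$, with derivative in $[1/2,2]$. Write $y,H,U,x_n$ for the images of $R,R^\star,R^\circ,\widehat R_n$ under this map. In particular, $y\le R\le2y$.

In these units, $H(s)=\mathbb E_{q_0}[y\mid s]$, and $x_n(c)$ is a sample average of $y$. The Gibbs weights are $q_0(a\mid s)\big(1+\lambda x_n(c(s,a))\big)$. Equation (1) becomes

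$$U(s)=\sum_a\pi^\circ(a\mid s)U(s^a),\qquad \pi^\circ(a\mid s)\propto q_0(a\mid s)\big(1+\lambda U(s^a)\big).\tag{4}$$

Let $V_n(s):=\mathbb E_{\pi_n}[y\mid s]$. Let $P_j(s,a)$ be the probability that episode $j$ takes decision $(s,a)$, given the earlier episodes.

**Lemma B.1 (Averaging).** *Let $D$ be a nonempty set of decisions at one stage. Almost surely, the number of episodes $j<n$ that use $D$ is $\sum_{j<n}\sum_DP_j(s,a)+o(n)$, and the average of $y$ over those episodes is*

$$\frac{\sum_{j<n}\sum_DP_j(s,a)V_j(s^a)}{\sum_{j<n}\sum_DP_j(s,a)}+o(1).$$

*Every finite initial set of episodes has vanishing weight in this average.*

*Proof.* Each rule selects action $a$ with probability at least $e^{-\beta}q_0(a\mid s)$ or at least $q_0(a\mid s)^N$, with or without the gate. Hence $P_j(s,a)$ is bounded below by a positive constant.

Let $I_j$ indicate that episode $j$ takes $(s,a)$, and let $y_j$ be its terminal value. Both $I_j-P_j(s,a)$ and $I_jy_j-P_j(s,a)V_j(s^a)$ are bounded martingale differences. Their partial sums are almost surely $o(n)$, which proves the formulas. All counts grow linearly, so initial episodes have vanishing weight and the gate eventually equals one. □

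We work on this probability-one event from now on.

**Lemma B.2 (Realization by token ordering).** *Every host can be realized by a greedily decoded masked denoiser that makes $T$ single-token reveals and then fills the remaining positions with a fixed token. All masked positions are candidates, $q_0$ is proportional to confidence, and the cells are (phase, confidence bin) pairs. The candidates' confidences may be confined to any given open subinterval of $(1/2,1)$.*

*Proof.* Take confidence bins fine enough to give the cells of each stage distinct bins inside the prescribed interval. Use the host states and one filler symbol as the vocabulary, and use the initial state as the prompt. The current host state $s\in\mathcal S_t$ is the visible state token of largest stage.

Let the response length be $L$, and let $\psi^0_a$ be the centre of the bin assigned to $c(s,a)$. Put $Z=\sum_aq_0(a\mid s)/\psi^0_a$. Split the $L-t$ masked positions into groups of sizes

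$$L_a=\frac{(L-t)\,q_0(a\mid s)}{Z\psi^0_a}+O(1).$$

At each position in group $a$, predict the token $s^a$ with probability $\psi_a=(L-t)q_0(a\mid s)/(ZL_a)$, and put the remaining probability on the filler. For large $L$, every group is nonempty and every $\psi_a$ lies in its assigned bin.

Since $L_a\psi_a\propto q_0(a\mid s)$, the base proposal selects group $a$ with probability $q_0(a\mid s)$. Greedy decoding then writes $s^a$. The reward is read from the stage-$T$ token. Positions in one group have the same score, cell and successor, so the process rewards and the evolution of the table are those of the original host. □

### B.2. The upper bounds in Theorem 3.1

Fix $\tau\in(0,1/4]$ and assume $\lambda\le1/2$. Define

$$\omega=\pi(1-\tau),\qquad f(u)=\cos\big(\omega(u-\tfrac12)\big),\qquad f_{\min}=\cos(\omega/2).$$

On $[0,1]$ we have $0<f_{\min}\le f\le1$, $|f'|\le\pi$, and $f''=-\omega^2f$.

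#### B.2.1. Step 1: a pointwise inequality

**Lemma B.3.** *For $\theta>0$ and $u,v\in[0,1]$,*

$$\theta f(v)|v-u|+f(v)-f(u)-f'(u)(v-u)\le\Gamma(\theta)f(u),$$

*where*

$$\Gamma(\theta)=\frac{\theta^2}{2\omega^2}\exp\Big(\frac{6\pi\theta}{\omega^2f_{\min}^2}\Big).$$

*Proof.* Put $z=|v-u|$. By Taylor's theorem, the left side equals $\theta f(v)z-\omega^2f(w)z^2/2$ for some $w$ between $u$ and $v$. It is nonpositive if $z\ge z_0:=2\theta/(\omega^2f_{\min})$.

Otherwise, put $A=\exp(\pi z_0/f_{\min})$. Since $|(\log f)'|\le\pi/f_{\min}$, the left side is at most

$$f(u)\Big(\theta Az-\frac{\omega^2z^2}{2A}\Big)\le f(u)\frac{\theta^2A^3}{2\omega^2}=\Gamma(\theta)f(u).\qquad\square$$

#### B.2.2. Step 2: backward propagation

Set $\theta=\lambda(1+\tau)(1+\pi\tau)$ and $G=1+\Gamma(\theta)/(1-\lambda)$.

**Proposition B.4.** *Suppose that $U(s^a)$ varies by at most $d>0$ within every cell. Under Gibbs selection,*

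$$\limsup_n\max_{(s,a)}|x_n(c(s,a))-U(s^a)|\le\frac{3d\,G^T}{\tau^2f_{\min}}.$$

*Proof.* Put $\alpha_t=3dG^{T-t}/(\tau f_{\min})$. The claimed bound is $\alpha_0/\tau$, so we may assume $\alpha_0\le\tau$. We prove by backward induction that, for all large $n$,

$$|V_n(s)-U(s)|\le\alpha_tf(U(s))\qquad(s\in\mathcal S_t).\tag{5}$$

At stage $T$, the left side is zero. Assume (5) at stage $t$ and fix $s\in\mathcal S_{t-1}$. Write $\alpha=\alpha_t$, $u=U(s)$ and $u_a=U(s^a)$.

Every decision in $c(s,a)$ leads to a state $s'$ with $|U(s')-u_a|\le d$. For large $n$, this state satisfies

$$|V_n(s')-u_a|\le d+\alpha\big(f(u_a)+\pi d\big)\le\alpha f(u_a)+2d.$$

Lemma B.1 therefore gives, for all large $n$,

$$|x_n(c(s,a))-u_a|\le\alpha f(u_a)+3d\le(1+\tau)\alpha f(u_a).\tag{6}$$

Let $p=\pi^\circ(\cdot\mid s)$, so that $\mathbb E_pu_a=u$ by (4). We can write

$$\pi_n(a\mid s)=\frac{p(a)(1+\xi_a)}{1+\mathbb E_p\xi_a},\qquad \xi_a=\frac{\lambda\big(x_n(c(s,a))-u_a\big)}{1+\lambda u_a}.$$

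By (6), $|\xi_a|\le\lambda(1+\tau)\alpha f(u_a)\le\lambda$. For either choice of sign, define

$$D_a=\pm(u_a-u)+\alpha\big(f(u_a)-f(u)\big).$$

Then $|D_a|\le(1+\pi\tau)|u_a-u|$. Using $\mathbb E_pu_a=u$ and Lemma B.3,

$$\begin{aligned}\mathbb E_p[(1+\xi_a)D_a]&\le\alpha\,\mathbb E_p\big[f(u_a)-f(u)-f'(u)(u_a-u)+\theta f(u_a)|u_a-u|\big]\\&\le\alpha\Gamma(\theta)f(u).\end{aligned}$$

The induction hypothesis and the bound $1+\mathbb E_p\xi_a\ge1-\lambda$ now give

$$\pm(V_n(s)-u)\le\alpha f(u)+\mathbb E_{\pi_n}D_a\le G\alpha f(u).$$

This is (5) at stage $t-1$. Finally, (6) bounds every table error by $2\alpha_0\le\alpha_0/\tau$. □

As $\beta\to0$,

$$\frac{G-1}{\beta^2}\longrightarrow\frac{(1+\tau)^2(1+\pi\tau)^2}{2\pi^2(1-\tau)^2}.$$

Choose $\tau$, and then $\beta_0$, small enough that $G^T\le e^{(1+\rho)\kappa}$. Letting $d\downarrow2\varepsilon$ and converting back to reward units proves the upper bound in (2).

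#### B.2.3. Step 3: comparison with the Doob value

**Lemma B.5.** *If $\lambda\le1/2$, then $0\le U-H\le\lambda/2$ at every state.*

*Proof.* Let $m$ and $v$ be the mean and variance of $U(s^a)$ under $q_0(\cdot\mid s)$. By (4), $U(s)=m+\lambda v/(1+\lambda m)$. Thus $U(s)\ge m$, and $U\ge H$ by backward induction.

The quadratic $\varphi(u)=u-2\lambda u(1-u)$ has derivative in $[0,2]$ on $[0,1]$. Hence

$$\varphi(U(s))\le\varphi(m)+2\lambda v=\mathbb E_{q_0}\varphi(U(s^a)).$$

Iterating gives $U(s)-\lambda/2\le\varphi(U(s))\le\mathbb E_{q_0}[\varphi(y)\mid s]\le H(s)$. □

If the coarsening error for $R^\star$ is at most $\varepsilon$, Proposition B.4 applies with $d=2\varepsilon+\lambda/2$. Replacing $U$ by $H$ in its conclusion costs a further $\lambda/2$. This proves the upper bound in (3).

### B.3. The lower bounds in Theorem 3.1

#### B.3.1. Step 1: the host

Put $M=\lceil\pi^2/\beta\rceil$, $u_k=k/M$ and $f_k=\sin(\pi k/M)$. We use the elementary inequality $f_k\le4u_k(1-u_k)$.

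**Walk states.** These are triples $(t,k,\sigma)$ with $1\le t\le T-1$, $0\le k\le M$ and $\sigma\in\{+1,-1\}$. Each triple also names a cell $[t,k,\sigma]$. For $t\le T-2$ and $0<k<M$, the state $(t,k,\sigma)$ has two moves:

| Move | Successor | Cell | Base weight |
|---|---|---|---|
| up | $(t+1,k+1,\sigma)$ | $[t+1,k+1,\sigma]$ | $1/(1+\lambda u_{k+1})$ |
| down | $(t+1,k-1,\sigma)$ | $[t+1,k-1,-\sigma]$ | $1/(1+\lambda u_{k-1})$ |

For $t\le T-2$ and $k\in\{0,M\}$, there is one forced move to $(t+1,k,\sigma)$, in cell $[t+1,k,\sigma]$.

**Prompts.** Every walk state $(t,k,\sigma)$ has an *anchor* prompt, whose probability is proportional to $\eta^{-t}$. The small constant $\eta>0$ is chosen below. The anchor follows its own chain of forced moves and enters $(t,k,\sigma)$ by a decision in $[t,k,\sigma]$. Any decision not assigned a cell explicitly has a cell to itself.

**Endings.** Fix a seed $\alpha_*\in(0,1/8]$ and put $w_k=u_k-\alpha_*f_k$. The state $(T-1,k,-1)$ moves to a terminal state with $y=w_k$. For $(T-1,k,+1)$ we use one of two endings.

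- **Ending A.** There is a forced move to $y=u_k+\alpha_*f_k$.
- **Ending B.** Take $\alpha_*=\beta/32$. For $0<k<M$, there are moves to $y=1$ and $y=0$, with base probabilities $w_k$ and $1-w_k$. For $k\in\{0,M\}$, there is a forced move to $y=u_k$.

Every decision in $[t,k,\sigma]$ leads to one of the two states $(t,k,\pm1)$, and the two signs have the same base walk. Under Ending B these states have the same $H$, so the cells are exact.

Under Ending A, the terminal values of $e^{\beta R}$ for the two signs have ratio in $[1,1+2\lambda\alpha_*]$. The maps $W\mapsto\mathbb E W$ and $W\mapsto\mathbb E W^2/\mathbb E W$ are homogeneous of degree one. Differentiation shows that both are nondecreasing in each coordinate when all coordinates lie in $[1,2]$. For $\lambda\le1/2$ we have $(1+\lambda)(1+2\lambda\alpha_*)\le2$, so backward induction preserves the ratio bound. The coarsening error for either target is therefore at most $2\lambda\alpha_*/\beta\le4\alpha_*$.

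#### B.3.2. Step 2: amplification in one step

Say that the *values at stage $t$ have amplitude $\alpha$* if, for all large $n$ and all $k,\sigma$,

$$\sigma\big(V_n(t,k,\sigma)-u_k\big)\ge\alpha f_k.$$

Say that the *cells at stage $t$ have amplitude $\alpha$* if the same holds for $x_n([t,k,\sigma])$.

The values at stage $T-1$ have amplitude $\alpha_*$. This is immediate for Ending A. In Ending B, the cells of the two final moves eventually hold exactly $1$ and $0$. Since $w_k\ge u_k/2$ and $1-w_k\ge1-u_k$,

$$V_n(T-1,k,+1)=w_k+\frac{\lambda w_k(1-w_k)}{1+\lambda w_k}\ge w_k+\frac{\beta f_k}{16}=u_k+\alpha_*f_k.$$

**Lemma B.6.** *If the values and cells at stage $t+1$ have amplitude $\alpha\in(0,1/8]$, then the values at stage $t$ have amplitude*

$$\alpha\cos\frac\pi M\,\Big(1+\frac{\lambda(1-\pi\alpha)}{(1+2\lambda)M}\Big).\tag{7}$$

*Proof.* At $k\in\{0,M\}$ the value is exactly $u_k$, so fix $0<k<M$. The move to level $k+\sigma$ lies in a cell of sign $+1$, and the move to $k-\sigma$ lies in a cell of sign $-1$. With $\mu=\lambda\alpha/(1+\lambda)$, their Gibbs weights are respectively at least $1+\mu f_{k+\sigma}$ and at most $1-\mu f_{k-\sigma}$.

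Let $p$ be the probability of moving to $k+\sigma$. Since $f_{k+1}+f_{k-1}=2\cos(\pi/M)f_k$,

$$2p-1\ge\frac{2\mu\cos(\pi/M)f_k}{2+\mu}\ge\frac{\lambda\alpha\cos(\pi/M)f_k}{1+2\lambda}.$$

Also $|f_{k+1}-f_{k-1}|\le2\pi/M$, so

$$\begin{aligned}\sigma\big(V_n(t,k,\sigma)-u_k\big)&\ge p\Big(\frac1M+\alpha f_{k+\sigma}\Big)+(1-p)\Big(-\frac1M+\alpha f_{k-\sigma}\Big)\\&\ge\alpha\cos(\pi/M)f_k+(2p-1)\frac{1-\pi\alpha}{M}.\end{aligned}$$

Combining the two bounds proves (7). □

#### B.3.3. Step 3: iteration

Put $\bar\alpha=\rho/(4\pi)$ and $g=\exp\big((1-\rho)\beta^2/2\pi^2\big)$. For $\alpha\le\bar\alpha$, the factor multiplying $\alpha$ in (7) is at least

$$1+\frac{\beta^2}{2\pi^2}\Big(1-\frac\rho2\Big)-O(\beta^3),$$

which is strictly larger than $g$ when $\beta_0$ is small. Define

$$\alpha_t=\min\{\bar\alpha,\ \tfrac12\alpha_*g^{T-1-t}\}.$$

The values at stage $T-1$ have amplitude strictly above $\alpha_{T-1}$. By Lemma B.6, if the values and cells at stage $t+1$ have amplitude $\alpha_{t+1}$, then the values at stage $t$ have amplitude strictly above $\alpha_t$. Let $\Delta>0$ be the least of these finitely many margins. It does not depend on $\eta$.

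Apart from its anchor, the cell $[t,k,\sigma]$ is used only by anchors of earlier stages. Their total probability is at most $2(M+1)\eta/(1-\eta)$ times that of its own anchor. Choose $\eta$ to make this ratio smaller than $\Delta\sin(\pi/M)$. By Lemma B.1, amplitude $\alpha_t+\Delta$ for the values then implies amplitude $\alpha_t$ for the interior cells. Boundary cells observe only $y=u_k$. Backward induction gives amplitude $\alpha_t$ for both values and cells at every stage.

Take $k=\lfloor M/2\rfloor$, so that $f_k\ge1/2$. The estimates of $[2,k,+1]$ and $[2,k,-1]$ eventually differ by at least $\alpha_2$, or at least $\alpha_2/2$ in reward units. Yet both cells contain a decision leading to $(2,k,-1)$. The first contains the down move from $(1,k+1,-1)$, and the second contains an anchor's entering move. For either target, the tracking error is thus at least

$$\frac{\alpha_2}{4}=\frac14\min\{\bar\alpha,\ \tfrac12\alpha_*g^{-3}e^{(1-\rho)\kappa}\}.$$

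For $\varepsilon>0$, Ending A with $\alpha_*=\varepsilon/8$ proves the lower bound in (2). That bound is trivial for $\varepsilon=0$. To prove the lower bound in (3), use the same ending if $\varepsilon\ge\beta$, and Ending B otherwise. This completes the proof of Theorem 3.1. □

*Proof of Corollary 3.2.* Here $e^\kappa=\beta^{-b/2\pi^2+o(1)}$. Both statements about $\mathcal E^\star$ follow from (3), because $\rho$ may be taken arbitrarily small.

Suppose that all table errors are at most $E$. Then $\pi_n(\cdot\mid s)$ is an exponential tilt of $\pi^\star(\cdot\mid s)$ by a function whose range has length at most $2\beta E$. Its variance under every intermediate tilt is at most $\beta^2E^2$, so the one-step KL divergence is at most $\int_0^1r\beta^2E^2\,dr=\beta^2E^2/2$. The chain rule and Pinsker's inequality bound the total variation distance by $\beta E\sqrt T/2$. Since $\beta\sqrt T=\beta^{o(1)}$, the claim follows. □

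### B.4. Proof of Theorem 3.3

Most prompts in this host perform a random walk that starts near the highest reward. A small population of other prompts shares the cells of the downward moves. These prompts benefit slightly from guidance, so moving down looks slightly better than moving up. The walkers' resulting losses are recorded almost entirely in the upward cells, which strengthens the preference at earlier stages.

#### B.4.1. Step 1: the host

Put $\gamma=\delta/16$. Choose an integer $m\ge2$ with $(1-\gamma)^m\le\gamma$, and define

$$F(z)=z(1-z^m)^2.$$

On $[0,1]$ we have $0\le F\le1$ and $F'\le1$. The ratio $-F''/F$ is bounded above on $(0,1)$: it is bounded near $0$, and $F''(1)=2m^2>0$. By Taylor's theorem there is $K=K(\delta)\ge1$ such that $|F'|\le K$ and, whenever $h>0$ and $z\pm h\in[0,1]$,

$$\tfrac12\big(F(z+h)+F(z-h)\big)\ge F(z)-Kh^2F(z)-Kh^3.\tag{8}$$

Set

$$\zeta=\beta\gamma,\qquad M=\Big\lceil\frac{32(K+2)}\zeta\Big\rceil,\qquad h=\frac1M,\qquad v_k=\gamma+(1-2\gamma)kh.$$

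Let $\ell$ be the least integer with $(1+\zeta h/32)^\ell\ge17/\zeta$. Put $J=\lceil1152\beta M/\gamma^2\rceil$ and $T=J\ell+1$. Then $J=O_\delta(1)$ and $\ell=O_\delta(\beta^{-2}\log(e/\beta))$. Divide the first $J\ell$ steps into $J$ blocks of length $\ell$.

**Walkers.** Let $I$ be the set of even integers in $[(1-2\gamma)M,(1-\gamma)M]$. It has at least $1/\beta$ elements. With probability $1-\gamma$, the prompt is a walker with a uniform batch number $j\in\{1,\dots,J\}$ and a uniform starting level in $I$.

During block $j$, a walker at level $0<k<M$ can move up or down by one level, each with base probability $1/2$. At levels $0$ and $M$, and outside block $j$, it is forced to stay. Its state records its batch, stage and level. Its terminal value is $y=v_k$, where $k$ is its final level.

**Bystanders.** For each $0\le k\le M-2$, there is a prompt of probability $\gamma/(M-1)$, called bystander $k$. It makes $J\ell$ forced moves. It then chooses between $y=1$ and $y=0$, with base probabilities $v_k$ and $1-v_k$.

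**Cells.** At each stage:

- the up move to level $k$ has its own cell;
- the down move to level $k$ shares a cell with the forced move of bystander $k$;
- the walkers' forced stays at level $k$ share a third cell;
- the bystanders' final moves occupy two cells, according to $y$.

The base walk is a martingale. Thus $H=v_k$ both for a walker at level $k$ and for bystander $k$ before its final choice. The cells are therefore exact, and there are at most $3(M+1)$ per stage.

Every walker starts with $v_k\ge1-3\gamma$. Since $R\ge y$, the mean base reward is at least $1-4\gamma\ge1-\delta$. Exact DPRM does at least as well. This proves part 1.

#### B.4.2. Step 2: estimates that hold for every table

**Lemma B.7.** *Consider two actions with base probabilities $q$ and $1-q$. Suppose that the table entry $x_n$ of the first exceeds that of the second by $d\ge0$. Under Gibbs or Soft-BoN selection, the first action has probability at least $q+\beta d\,q(1-q)/4$. If $q=1/2$, the odds of either action lie in $[e^{-\beta},e^\beta]$.*

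*Proof.* Let $Z$ be the fraction of the shortlist occupied by the first action, with $Z\equiv q$ for Gibbs selection. Let $w\ge w'$ be the two weights, so that $w-w'=\lambda d$. The selection probability is the expectation of

$$\frac{Zw}{Zw+(1-Z)w'}\ge Z+\frac{\beta d}2Z(1-Z).$$

The lower bound follows from $\mathbb EZ(1-Z)\ge q(1-q)/2$. The fraction on the left is concave in $Z$, so its expectation is at most the Gibbs probability. This gives the bound on the odds. □

The odds bound also holds while the gate is below one, since the weights then still lie in $[1,e^\beta]$.

**Lemma B.8.** *Consider any Markov policy whose up/down odds all lie in $[e^{-\beta},e^\beta]$, and fix a batch and a stage in its block.*

1. *The values at levels $k+1$ and $k-1$ satisfy $V(k+1)-V(k-1)\le4\beta$.*
2. *A walker of this batch occupies any given interior level with probability at most $3\beta$.*

*Proof.* Both parts use the following observation. If an increment $\Delta$ takes values in $\{-r,0,r\}$ and $\mathbb P(\Delta=r)\le e^{\beta r}\mathbb P(\Delta=-r)$, then $\mathbb Ee^{-\beta\Delta}\ge1$.

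For part 1, run walks from $k+1$ and $k-1$ independently until they meet, and together afterwards. They cannot cross without meeting. Let $D\ge0$ be their distance. Before they meet, the observation applies with $r=2$ while both move, and with $r=1$ while exactly one moves. Thus $1-e^{-\beta D}$ is a supermartingale, with initial value at most $2\beta$. By concavity and $\beta M\ge1$, we have $1-e^{-\beta D}\ge D/(2M)$. Hence the final value of $D/M$ has mean at most $4\beta$, which proves part 1.

For part 2, extend the walk to $\mathbb Z$ without absorption, taking fair steps wherever no up/down choice was defined. This can only increase the probability of occupying an interior level. We claim that any $r$ consecutive sites of the current parity have total probability at most

$$\frac{1-e^{-2\beta r}}{1-e^{-2}}.$$

Initially their probability is at most $\min\{1,\beta r\}$, so the claim holds by concavity.

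For the inductive step, draw the next move independently at every site. The sites that move into a given run of $r\ge1$ sites form a run of length $r'\in\{r-1,r,r+1\}$. Its length depends only on the moves at the two end sites, so $\mathbb P(r'=r+1)\le e^{2\beta}\mathbb P(r'=r-1)$. The moves are independent of the walker's current position. The induction hypothesis and the observation, applied to $\Delta=2(r'-r)$, prove the claim at the next stage. Taking $r=1$ gives part 2. □

#### B.4.3. Step 3: the losses reinforce themselves

Define

$$\alpha_r=\min\Big\{1-3\gamma,\ \frac\zeta{16}\Big[\Big(1+\frac{\zeta h}{32}\Big)^r-1\Big]\Big\},\qquad\varphi_r(k)=v_k-\alpha_rF(kh).$$

Then $\alpha_0=0$ and $\alpha_\ell=1-3\gamma$. We prove that a walker at level $k$, with $r$ steps left in its block, has

$$\limsup_nV_n\le\varphi_r(k).\tag{9}$$

This is immediate if $r=0$ or $k\in\{0,M\}$. Assume it for $r$, and fix an interior state at level $k$ with $r+1$ steps left. Write $x_n^\uparrow$ and $x_n^\downarrow$ for the table entries of its two moves, and put

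$$Q=\alpha_rF(kh)+\zeta/16.$$

The up cell contains only one decision, so Lemma B.1 gives $x_n^\uparrow\le\varphi_r(k+1)+o(1)$. Decompose the down cell as

$$x_n^\downarrow=(1-\eta_n)B_n+\eta_nW_n,$$

where $B_n$ is the bystander's average, $W_n$ is the walkers' average, and $\eta_n$ is the walkers' share of the visits. We bound these three quantities in turn.

**The bystander's average.** The cells of its final moves eventually hold exactly $1$ and $0$. Since $v_{k-1}(1-v_{k-1})\ge\gamma/2$, Lemmas B.1 and B.7 give $B_n\ge v_{k-1}+\zeta/8-o(1)$. Using $(K+2)h\le\zeta/32$, we obtain

$$B_n-x_n^\uparrow\ge\alpha_rF(kh)+3\zeta/32-o(1).\tag{10}$$

**The walkers' share.** Lemmas B.1 and B.8(2) give

$$\limsup_n\eta_n\le\frac{3\beta/J}{\gamma/M}\le\frac\gamma{384}.\tag{11}$$

**The walkers' average.** Up to $o(1)$, $W_n$ is an average over past episodes of the value at level $k-1$, weighted by the probability of the down decision. Likewise, $x_n^\uparrow$ is an average of the value at level $k+1$, weighted by the probability of the up decision. By Lemma B.7, each normalized down weight is at least $e^{-2\beta}$ times the corresponding normalized up weight. Together with Lemma B.8(1), this yields

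$$W_n\ge e^{-2\beta}x_n^\uparrow-4\beta-o(1)\ge x_n^\uparrow-6\beta-o(1).\tag{12}$$

Combining (10)–(12),

$$x_n^\downarrow-x_n^\uparrow\ge\frac12\Big(\alpha_rF(kh)+\frac{3\zeta}{32}\Big)-\frac\zeta{64}-o(1)=\frac Q2-o(1).\tag{13}$$

By Lemma B.7, the probability of moving down exceeds that of moving up by

$$b_n\ge\beta Q/16-o(1).\tag{14}$$

Since $F'\le1$ and $\alpha_r\le1-3\gamma$,

$$\tfrac12\big(\varphi_r(k+1)-\varphi_r(k-1)\big)\ge\gamma h.$$

By (8), together with $Kh\le\zeta/32$ and $h\le\zeta/16$,

$$\tfrac12\big(\varphi_r(k+1)+\varphi_r(k-1)\big)\le\varphi_r(k)+\zeta hQ/32.$$

The value of the current state therefore satisfies

$$\limsup_nV_n\le\varphi_r(k)+\frac{\zeta hQ}{32}-\frac{\beta Q}{16}\gamma h=\varphi_r(k)-\frac{\zeta hQ}{32}\le\varphi_{r+1}(k).$$

The last inequality uses $F\le1$ and $\alpha_{r+1}\le\alpha_r+\frac{\zeta h}{32}\big(\alpha_r+\frac\zeta{16}\big)$. This proves (9).

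At a starting level, $F(kh)\ge(1-2\gamma)(1-\gamma)^2\ge1-4\gamma$. Hence

$$\varphi_\ell(k)\le1-(1-3\gamma)(1-4\gamma)\le7\gamma.$$

The bystanders have total probability $\gamma$, so $\limsup_n\mathbb E_{\pi_n}[y]\le8\gamma$. Since $R\le2y$, the limiting mean reward is at most $16\gamma=\delta$. With Lemma B.2, this proves part 2.

#### B.4.4. Step 4: hard selection

Use the same host with $J=\lceil64M/(\gamma\zeta)\rceil=O_\delta(\beta^{-2})$. Realize it by Lemma B.2 with all candidate confidences within a factor $e^{\beta\zeta/128}$ of one another.

A bystander eventually selects $y=1$ whenever that move is shortlisted. The value of bystander $k$ is then $1-(1-v_k)^N\ge v_k+v_k(1-v_k)$, so (10) still holds.

Replace (11) and (12) by the trivial bounds

$$\limsup_n\eta_n\le\frac{M}{\gamma J}\le\frac\zeta{64},\qquad W_n\ge x_n^\uparrow-1.$$

These give (13) again. Since $Q\ge\zeta/16$, the guidance term $\beta\widehat R_n=\log(1+\lambda x_n)$ favours the down move by at least $\beta\zeta/64-o(1)$. This eventually exceeds every difference in log confidence.

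The controller therefore moves down whenever that move is shortlisted. Thus $b_n=1-2^{1-N}\ge1/2$, which implies (14). The rest of Step 3 is unchanged, and the horizon is $J\ell+1=O_\delta(\beta^{-4}\log(e/\beta))$. □
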